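# Sharp data-efficiency exponents for learning monotone flux laws from solutions on point clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Local flux laws trained through a PDE solve have been observed to transfer to new geometries from very few solutions. We determine how many are needed. The unknown is a strongly monotone $C^s$ law, $s>1$, for a Dirichlet system in dimension $d\ge2$. It depends on $D$ features: the gradient, parameter fields and, optionally and with a small Lipschitz constant, the state. The flux is never observed, and error is measured over all test geometries and loads whose features stay in a fixed range.

With $k$ freely chosen training problems, whose data are uniformly smooth at the scale of the specimen, the optimal error from exact solutions is $k^{-s/(D-d)+o(1)}$ when $D>d$. A fixed finite list of problems gives zero error exactly when $D=d$. We also find the minimax error, up to an arbitrarily small loss in the exponent, as a joint function of the number of solutions, the number of point measurements and the Gaussian noise level relative to specimen size. The upper bound holds for every law in the class that fits the data of an explicit design. Its proof iterates a Korn inequality in feature space across scales.

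## 1 Introduction

A steady field is typically governed by a known conservation law and an unknown local constitutive law. Shaffer, Kinch, Hsieh and Trask [1] build MEEC-Net on this separation, fitting one shared flux law through a conservative solve on a point cloud. They report transfer to new shapes and loads, sometimes from a single training solution.

Their error bound is stated in terms of the uniform distance between the learned and true laws. They note that a solution constrains the flux only through its divergence, and they support identifiability by experiment. This leaves open the question behind the method: how much solution data forces a local law to generalize?

A dimension count suggests an answer. One smooth solution traces a $d$-dimensional surface in the $D$-dimensional feature space, so $k$ solutions leave holes of radius about $k^{-1/(D-d)}$. The converse is harder, because the flux is unknown even on these surfaces. The equation constrains its first derivatives there, and interpolating them would give the exponent $s-1$ in place of $s$. We show that this derivative is not lost.

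*Contributions*, all in the setting of §3:

**1. Stability from finitely many point values** (§4). We give an explicit design with $O(\delta^{-D})$ sample points in total. Two laws whose solutions agree closely enough at these points differ by $O(\delta^{s-\theta})$, for any fixed $\theta>0$, up to a flux that is divergence-free on every field.

**2. The minimax exponents** (§5). We match this with lower bounds for all predictors, local or not. There are four regimes. In one of them, the number of solutions and the noise level trade against each other.

**3. The threshold for learning from boundedly many solutions** (§5). Accuracy $\varepsilon$ takes $\varepsilon^{-(D-d)/s+o(1)}$ exact solutions, even if they are chosen adaptively.

## 2 Related Work

**Learning local laws.** Besides [1], Jiao et al. [2] learn local operators from one solution, and [3, 4] fit constitutive laws without stress data. The identifiability of an equation from its solutions is studied in [5, 6]. Quasilinear inverse problems recover nonlinear coefficients from boundary measurements [7, 8], and Washburn and Simons [9] recover a shared edge law on a network. Probing near simple background states is a standard device in that literature, and we use it too. We know of no earlier matching upper and lower bounds for general flux laws from finitely many solutions.

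**Sample complexity.** Linear elliptic solution operators can be learned from polylogarithmically many solutions [10], whereas general classes of nonlinear operators need exponentially many [11]. Statistical rates are known for spatial coefficients [12] and particle interaction kernels [13]. Our benchmark is regression with direct observations of the unknown function [14].

**Tools.** The classification of null divergences is classical [15, 16]. Negative-norm Korn inequalities and the associated representation formulas go back to Nečas [17] and Smith [18], and we derive ours from [19]. The lower bounds use the covering method of Yang and Barron [20] and an antipodal argument as in [21].

## 3 Background and Problem Setting

Let $B$ be the unit ball of $\mathbb R^d$, $d\ge2$. A *problem* consists of an open set $\Omega\subset B$ and data $\mu\in L^\infty(\Omega;\mathbb R^q)$, $f\in H^{-1}$ and $g\in H^1$. Its solution $u_\sigma:\Omega\to\mathbb R^m$ satisfies

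$$-\operatorname{div}\sigma(u,\nabla u,\mu)=f,\qquad u-g\in H^1_0(\Omega). \tag{1}$$

We write $z=(u,F,\mu)$ for the features and treat two cases.

- *State-dependent laws* use all $D=m+md+q$ features.
- *Gradient laws* omit $u$, so that $D=md+q$.

**Laws.** Fix $s>1$ and $\Lambda>2$. Using operator norms, let $\Sigma$ be the set of laws with

$$\|\nabla\sigma\|_{C^{s-1}(\mathbb R^D)}\le\Lambda,\qquad \partial_F\sigma[F']:F'\ge|F'|^2,\qquad|\partial_u\sigma|\le\tfrac12 .$$

The last condition plays the role of the contraction hypothesis in [1]. The Poincaré constant of $B$ is at most one, so (1) is strongly monotone with constant $1/2$ and has a unique solution.

**Training data.** A problem is *regular of size* $\rho\in(0,1]$ if

- $\rho^{-1}\Omega\subset B$ has a $C^3$ boundary with constant $\Gamma$, and
- $\mu(\rho\,\cdot)$, $\rho f(\rho\,\cdot)$ and $(\nabla g)(\rho\,\cdot)$ have $C^2(B)$ norm at most $\Gamma$.

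Here $\Gamma\ge10$ is fixed and large enough to admit $B$. Some such bound is needed for counting solutions to be meaningful, since otherwise one problem could hold arbitrarily many experiments side by side.

A *measurement* at $x\in\Omega$ returns $\rho^{-1}u_\sigma(x)$ plus independent $N(0,\eta^2I)$ noise, where $0\le\eta\le1$. Points may be repeated. Point values are Lebesgue values, taken to be zero where none exists. All training solutions in our proofs are continuous.

**Test error.** Let $\Xi=\{|u|\le1,\ |(F,\mu)|\le1\}$, without the condition on $u$ for gradient laws. A *predictor* assigns a function $\hat u$ to each problem. Its error is

$$\operatorname{Err}_\sigma(\hat u)=\sup\ |\Omega|^{-1/2}\|\nabla(\hat u-u_\sigma)\|_{L^2(\Omega)}.$$

The supremum runs over all problems for which the features of $u_\sigma$ lie in $\Xi$ almost everywhere. Test domains and test data need no smoothness.

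Let $\mathcal R(k,n,\eta)$ be the infimum of $\sup_{\sigma\in\Sigma}\mathbb E\operatorname{Err}_\sigma$ over all methods that use at most $k$ regular problems and $n$ measurements in total, fixed in advance. Constants may depend on $d,m,q,s,\Lambda,\Gamma$.

## 4 Method

The argument follows the chain

$$\text{point values}\ \longrightarrow\ \text{weak residuals}\ \longrightarrow\ \text{flux modulo null fluxes}\ \longrightarrow\ \text{test error}.$$

### 4.1 Training design

Every training domain is a ball $\rho B$. Choose a base state $z_0=(u_0,F_0,\mu_0)$, an amplitude $\ell$, a shift $t=(t_u,t_F,t_\mu)$, a constant Hessian $H$, a matrix $G$ and a vector $f_0$. With $v^0(x)=t_Fx+\frac12H[x,x]$, the corresponding *probe* has data

$$g(\rho x)=u_0+\ell t_u+\rho\big(F_0x+\ell v^0(x)\big),\quad \mu(\rho x)=\mu_0+\ell(t_\mu+Gx),\quad f=\ell f_0/\rho. \tag{2}$$

Fix an integer $J\ge1$, a feature resolution $\delta$, and a cloud spacing $h$ with $\delta\le h\le\delta^{1/J}$. The amplitude runs through

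$$\ell_j=\min(\delta h^{-j},\ell_*),\qquad j=1,\dots,J,$$

and $f_0$ runs through a finite set. This set and the small constant $\ell_*$ are chosen in Appendix C, independently of $\delta$ and $h$.

The design has two stages, each with an *active feature* $\xi\in\mathbb R^E$. Write $U_R$ for the ball of radius $R$ in $\mathbb R^E$. Nets are maximal separated sets. In both stages the active part $\xi_0$ of $z_0$ runs through an $\ell/2$-net of $U_3$.

**Stage 1:** $\xi=(F,\mu)$. Regard $Y=(H,G)$ as the linear map $x\mapsto(Hx,Gx)$. The injective maps form a nonempty open set, so the space of all $Y$ has a basis $\mathcal Y_1$ whose members satisfy $|Yx|\ge12|x|$. Take

- $\rho=\delta^s$, $t_u=0$, and $u_0\in\delta\mathbb Z^m$ with $|u_0|\le4$;
- $Y\in\mathcal Y_1$, and $(t_F,t_\mu)$ in an $h$-net of $U_3\cap(\operatorname{ran}Y)^\perp$.

**Stage 2:** $\xi=u$. Let $\mathcal Y_2$ be a finite set of $m\times d$ matrices of norm at most one, on which no nonzero polynomial of degree at most $m+1$ vanishes identically. Take

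- $\rho=\ell$ and $F_0=Y\in\mathcal Y_2$, with $\mu_0,H,G,t_F,t_\mu$ all zero;
- $t_u$ in an $h$-net of $U_3$.

For gradient laws we set $u_0=0$ and omit Stage 2. The measurements then do not depend on $\rho$, so every probe can be posed on $B$ itself.

Since $\ell_jh\ge\ell_*\delta$, Stage 1 has at most $C\delta^{-D}h^d$ problems. Stage 2 has at most $C\delta^{-m}\le C\delta^{-D}h^d$. All are regular when $\ell_*$ is small.

### 4.2 Transfer of a learned law

A continuous function $N$ on $\Xi$ is a *null flux* if $\operatorname{div}N(u,\nabla u,\mu)=0$ for all fields with features in $\Xi$. A planar example is $a(u)\nabla^\perp u$. Define

$$\operatorname{dist}(\sigma,\tilde\sigma)=\inf_N\sup_\Xi|\sigma-\tilde\sigma-N|.$$

**Proposition 1 (Transfer).** *For $\sigma,\tilde\sigma\in\Sigma$, we have $\operatorname{Err}_\sigma(u_{\tilde\sigma})\le2\operatorname{dist}(\sigma,\tilde\sigma)$.*

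*Proof.* Let $z,\tilde z$ be the features of the two solutions, and let $w=u_\sigma-u_{\tilde\sigma}$. For every null flux $N$,

$$\tfrac12\|\nabla w\|_2^2\le\int(\tilde\sigma(z)-\tilde\sigma(\tilde z)):\nabla w=-\int(\sigma-\tilde\sigma-N)(z):\nabla w .$$

The Cauchy–Schwarz inequality finishes the proof. ∎

### 4.3 Analysis of the design

**Theorem 1 (Stability from point values).** *Let $\theta>0$ and $J\ge1$. The constants of the design, and $C,\delta_0>0$, can be chosen so that the following holds whenever $\delta\le\delta_0$ and $\delta\le h\le\delta^{1/J}$.*

*Give each of the at most $C\delta^{-D}h^d$ probes any point cloud of fill distance at most $h\rho$. If $\sigma,\tilde\sigma\in\Sigma$ satisfy*

$$\rho^{-1}|u_\sigma-u_{\tilde\sigma}|\le h\delta^s\quad\text{at every cloud point}, \tag{3}$$

*then $\operatorname{dist}(\sigma,\tilde\sigma)\le C\delta^{s-\theta}$.*

The proof occupies Appendices A–C. Clouds of $O(h^{-d})$ points suffice, so the total is $O(\delta^{-D})$ for every $h$. A smaller $h$ uses fewer solutions and demands more precise values.

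### 4.4 Implementation

Measure each cloud point

$$1+\big\lfloor C\eta^2h^{-2}\delta^{-2s}\log(1/\delta)\big\rfloor$$

times and average. With probability at least $1-\delta^s$, all averages are within $h\delta^s/3$ of their means. Choose $\hat\sigma\in\Sigma$ that minimizes the largest misfit to within $h\delta^s/3$. Selecting from a countable set of laws with dense data vectors makes this choice measurable.

On the good event, (3) holds. Also $\operatorname{dist}$ is bounded on $\Sigma$, because constants are null fluxes. Hence

$$\mathbb E\operatorname{Err}_\sigma(u_{\hat\sigma})\le C\delta^{s-\theta}. \tag{4}$$

## 5 Results

Define

$$\delta_*=\max\left\{k^{-\frac1{D-d}},\ \ n^{-\frac1D},\ \ \Big(\frac{\eta^2}{n}\Big)^{\frac1{2s+D}},\ \ \Big(\frac{\eta^2}{n\,k^{2/d}}\Big)^{\frac1{2s+D+2D/d}}\right\}, \tag{5}$$

where the first entry is omitted when $D=d$.

**Theorem 2 (Minimax exponents).** *In the setting of §3, there is $c>0$, and for each $\theta>0$ there is $C_\theta$, such that*

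$$c\,\delta_*^{\,s}\le\mathcal R(k,n,\eta)\le C_\theta\,\delta_*^{\,s-\theta}$$

*for all $k,n\ge1$ and $0\le\eta\le1$. When $D=d$, the upper bound requires $k\ge C_\theta$.*

*For adaptive, randomized designs the lower bound remains true with $(n\log(2/\eta))^{-1/D}$ as the second entry of (5), read as zero if $\eta=0$. When $D>d$, the lower bound $ck^{-s/(D-d)}$ holds even if complete solutions are observed exactly.*

The proof is in Appendix D.

**Corollary 1 (Number of solutions).** *Suppose complete solutions of regular problems are observed exactly. If $D>d$, the least number needed for error $\varepsilon$ is $\varepsilon^{-(D-d)/s+o(1)}$. If $D=d$, a fixed finite list gives error zero.*

*Proof.* The first claim follows from Theorem 2 with $\eta=0$ and $n$ large. If $D=d$, the laws are scalar gradient laws without parameters. Take $J=1$ and $h=\delta$. The probes on $B$ are then independent of $\delta$, so we may let $\delta\to0$ in Theorem 1. ∎

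| Law | $D$ | Solutions needed, up to $\varepsilon^{o(1)}$ |
|---|---|---|
| Scalar $\sigma(\nabla u)$ | $d$ | bounded |
| Scalar $\sigma(u,\nabla u)$ | $d+1$ | $\varepsilon^{-1/s}$ |
| Scalar $\sigma(u,\nabla u,\mu)$, one permeability field | $d+2$ | $\varepsilon^{-2/s}$ |
| Scalar $\sigma(u,\nabla u,\mu)$, planar velocity field | $5$ | $\varepsilon^{-3/s}$ |
| Vector $\sigma(\nabla u)$, $m=d=3$ | $9$ | $\varepsilon^{-6/s}$ |

**Hidden fluxes.** The second and third entries of (5) are the resolutions reached by $n$ direct evaluations of the law. With enough solutions, not observing the flux therefore costs nothing in the exponent. Without noise, on the order of $n^{1-d/D}$ solutions are enough.

**Solutions against noise.** Put $M=\varepsilon^{-D/s}$. Up to factors $\varepsilon^{o(1)}$, error $\varepsilon$ is attainable exactly when

$$k\ge M^{1-d/D},\qquad n\ge M,\qquad n\varepsilon^2/\eta^2\ge M\,(1+M/k)^{2/d}.$$

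The last factor is the price of asking each solution to carry $M/k$ independent pieces of information.

**Single-shot recovery.** When $D>d$, locality and smoothness alone cannot guarantee exact recovery from any fixed number of regular problems. A guarantee of that kind for the examples in [1] must use further structure, such as symmetry or the simplicity of the true law.

## 6 Conclusion

For smooth monotone laws, the number of training solutions is governed by the codimension $D-d$ of a solution in feature space. The number of point values is governed by $D$. One design attains both exponents, and any law in the class that fits its data transfers to all test geometries within the feature range.

**Limitations.** The upper bound loses an arbitrarily small power, and it concerns designed rather than passively collected problems. For state-dependent laws the design uses small specimens, so the convention that noise scales with specimen size matters. For gradient laws it does not. We treat only Dirichlet conditions, since flux boundary conditions can detect null fluxes. Frame-invariant subclasses inherit the upper bound but may have better exponents. Finally, we assume exact PDE solves and do not show that a particular architecture or optimizer finds the fitting law.

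## Appendix A. Null fluxes and a Korn inequality in feature space

Fix $p$ so large that $\gamma=sD/p$ satisfies

$$4\gamma\le1/J,\qquad 2(J+3s)\gamma\le\theta .$$

In particular $p>D\ge d$. The algebra below applies to each row of the flux separately, and we suppress the row index.

Consider arrays $\mathsf c=(\mathsf c^{\,i\,i_1\dots i_j}_{b_1\dots b_j})_{0\le j\le m}$ that alternate in their upper indices and alternate in their lower indices. Summing over repeated indices, set

$$(\mathsf N(F)\mathsf c)_i=\sum_j\mathsf c^{\,i\,i_1\dots i_j}_{b_1\dots b_j}F_{b_1i_1}\cdots F_{b_ji_j}.$$

If $\mathsf c$ depends on $u$, each choice of upper indices gives a differential form on $\mathbb R^m$. For smooth $u$ and $\mathsf c$, the second derivatives of $u$ cancel by antisymmetry, and

$$\operatorname{div}[\mathsf N(\nabla u)\mathsf c(u)]=\sum_j\partial_b\mathsf c^{\,i\,i_1\dots i_j}_{b_1\dots b_j}(u)\,\partial_iu_b\,\partial_{i_1}u_{b_1}\cdots\partial_{i_j}u_{b_j}. \tag{6}$$

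The right side is a polynomial in $\nabla u$. Up to nonzero factors, its coefficients are those of the exterior derivative $\mathrm d\mathsf c$.

Put $\mathsf M(F)=I$ in Stage 1 and $\mathsf M(F)=\mathsf N(F)$ in Stage 2. Correspondingly, put $\mathsf M_Y=I$ or $\mathsf M_Y=\mathsf N(Y)$. For a function $\psi$ of the active feature, define

$$\mathcal K_Y\psi(\xi)=\operatorname{div}_x\big[\mathsf M_Y\psi(\xi+Yx)\big]_{x=0},\qquad\mathcal K=(\mathcal K_Y)_Y,$$

where $Y$ runs through $\mathcal Y_1$ or $\mathcal Y_2$. This is a homogeneous first-order operator with constant coefficients.

**Lemma 1.** *Let $U\subset\mathbb R^E$ be a ball.*

*(a) In Stage 1, $\ker\mathcal K$ consists of the functions $\mathsf N(F)\mathsf c$ with $\mathsf c$ constant. In Stage 2 it consists of the closed $\mathsf c(u)$.*

*(b) Let $\psi_0\in\ker\mathcal K$ be continuous. If $u$ is locally Lipschitz and the active feature $\xi$ stays in a compact subset of $U$, then $\operatorname{div}[\mathsf M(\nabla u)\psi_0(\xi)]=0$.*

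*(c) There is a linear operator $T$, bounded from $W^{-1,p}(U)$ to $L^p(U)$ and from $L^p(U)$ to $W^{1,p}(U)$, with $\mathcal KT\mathcal K=\mathcal K$. The bounds are uniform for radii in $[1,3]$.*

*Proof.* (a) In Stage 2, identity (6) and the choice of $\mathcal Y_2$ show that $\mathcal K\mathsf c$ is the image of $\mathrm d\mathsf c$ under a constant injective linear map.

In Stage 1, $\mathcal K\psi$ is linearly equivalent to the list of $\partial_\mu\psi_i$ and

$$e^b_{ij}=\partial_{F_{bj}}\psi_i+\partial_{F_{bi}}\psi_j.$$

Korn's identity reads

$$2\partial_{F_{bj}}\partial_{F_{bl}}\psi_i=\partial_{F_{bl}}e^b_{ij}+\partial_{F_{bj}}e^b_{il}-\partial_{F_{bi}}e^b_{jl}.$$

Every derivative of order $m+1$ involves either $\mu$ or two entries from one row of $F$. Hence

$$\nabla^{m+1}\psi=\mathcal L\nabla^m\mathcal K\psi \tag{7}$$

for a constant matrix $\mathcal L$. So the kernel consists of polynomials in $F$ of degree at most $m$.

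For such a polynomial, $e^b_{ij}=0$ makes $\partial_{F_{b_1i_1}}\cdots\partial_{F_{b_ji_j}}\psi_i(0)$ change sign when $i$ is exchanged with any $i_l$. It therefore alternates in $(i,i_1,\dots,i_j)$. It is also symmetric in the pairs $(b_l,i_l)$, so it alternates in the $b_l$. The converse inclusion follows from (6).

(b) Mollify $\psi_0$ and $u$, apply (6), and pass to the limit by bounded convergence.

(c) We use the regularized Poincaré operator $P$ of [19]. On a ball it maps $W^{j,p}$ boundedly to $W^{j+1,p}$ for every integer $j$, and it raises polynomial degree by at most one. It satisfies $\mathrm dP+P\mathrm d=I$ on forms of positive degree. For a function $v$, the difference $v-P\mathrm dv$ is constant. Thus $\mathrm dP\mathrm d=\mathrm d$, which settles Stage 2.

In Stage 1 let $T_0=P^{m+1}\mathcal L\nabla^m$, with $P$ acting on one index at a time. By (7), $\psi-T_0\mathcal K\psi$ belongs to the space $\mathbb P_m$ of polynomials of degree at most $m$. Choose $S:\mathcal K\mathbb P_m\to\mathbb P_m$ with $\mathcal KS=I$, and extend it to a bounded finite-rank map on $W^{-1,p}$. Then $T=T_0+S(I-\mathcal KT_0)$ has the stated properties. Uniformity follows by dilation. ∎

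## Appendix B. From point values to weak residuals

From now on, features are written as functions of the rescaled variable $x\in B$. For a probe (2), set

$$\bar Y=(\rho F_0/\ell,\,H,\,G),\qquad f_*=-\operatorname{div}_x\big(\nabla\sigma(z_0)\bar Yx\big).$$

Since $\rho\le\ell$, the constant vector $f_*$ lies in a fixed ball. We take $f_0$ in that ball too. Let $\alpha=\min(s-1,\frac12)$.

**Lemma 2 (Probe solutions).** *If $\ell_*$ is small, then for every $\sigma\in\Sigma$ and $|t|\le3$ the features of the solution are*

$$z_t(x)=z_0+\ell\big(t+\bar Yx+e(t,x)\big).$$

*Both the supremum of $e$ and its Lipschitz constant in $(t,x)$ are at most $C(|f_0-f_*|+\ell^\alpha)$.*

*Proof.* Write

$$\sigma(z_0+\ell\zeta)=\sigma(z_0)+\ell\big(L\zeta+Q(\zeta)\big),\qquad L=\nabla\sigma(z_0).$$

On bounded sets, $\|Q\|_{C^{1,\alpha}}\le C\ell^\alpha$. Seek the solution by replacing $v^0$ with $v^0+y$ in the formula for $g$, where $y=0$ on $\partial B$. Then $e=(\rho(v^0+y),\nabla y,0)$, and (1) becomes

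$$-\operatorname{div}(L_F\nabla y)=f_0-f_*+\operatorname{div}\big[\rho L_u(v^0+y)+Q(t+\bar Yx+e)\big].$$

Let $\Phi_t(y)$ solve this constant-coefficient Dirichlet system with the right side frozen. On the ball $\|y\|_{C^{2,\alpha}}\le K$, Schauder estimates [22, Ch. 5] give

$$\|\Phi_t(y)\|_{C^{2,\alpha}}\le C|f_0-f_*|+C_K\ell^\alpha.$$

If $\zeta,\zeta'$ are uniformly bounded and Lipschitz, then $Q(\zeta)-Q(\zeta')$ equals $\zeta-\zeta'$ times a matrix of $C^\alpha$ norm $O(\ell^\alpha)$. The divergence-form Schauder estimate therefore gives

$$\|\Phi_t(y)-\Phi_{t'}(y')\|_{C^{1,\alpha}}\le C_K\ell^\alpha\big(\|y-y'\|_{C^{1,\alpha}}+|t-t'|\big).$$

Take $K$ large and then $\ell_*$ small. The ball is complete in the $C^{1,\alpha}$ metric, so $\Phi_t$ has a fixed point. It gives the unique solution of (1), and the two displayed estimates give the bounds on $e$. ∎

For the rest of the proof of Theorem 1, assume (3) and put $\tau=\sigma-\tilde\sigma$.

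**Lemma 3 (Residual bound).** *Consider a probe of the design, with features $z$ under $\sigma$. Let $\beta\ge\delta^s$. Suppose that $\operatorname{div}\Theta=\operatorname{div}\tau(z)$ on $B$, and that $|\Theta(x)-\Theta(x')|\le\beta$ whenever $|x-x'|\le h$. Then*

$$\|\operatorname{div}\Theta\|_{W^{-1,p}(B/2)}\le C\beta.$$

*Proof.* Let $w(x)=\rho^{-1}(u_\sigma-u_{\tilde\sigma})(\rho x)$. Subtracting the two equations gives

$$\operatorname{div}(A\nabla w+\rho A'w+\Theta)=0, \tag{8}$$

where $A$ and $A'$ average $\partial_F\tilde\sigma$ and $\partial_u\tilde\sigma$ between the two solutions. By Lemma 2, applied to both laws, $w$ is uniformly bounded and $A$ is uniformly Hölder. Also $A$ is uniformly elliptic and $|A'|\le1/2$. Caccioppoli's inequality and the interior $L^p$ estimate [22, Ch. 7] give, whenever $B(x,2r)\subset B$,

$$r^{-d/p}\|\nabla w\|_{L^p(B(x,r))}\le C\Big(r^{-1}\sup_{B(x,2r)}|w|+\operatorname*{osc}_{B(x,2r)}\Theta\Big). \tag{9}$$

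Let $S(R)=\sup_{RB}|w|$. Compare $w(x)$ with its value at a cloud point within distance $h$, using Morrey's inequality and (9) with $r=Kh$. Together with (3), this yields

$$S(R)\le h\beta+CK^{d/p-1}S(R+2Kh)+CK^2h\beta.$$

Fix $K$ so that $CK^{d/p-1}\le1/2$, and iterate from $R=3/4$. We obtain

$$S(3/4)\le Ch\beta+C2^{-c/h}\le Ch\beta,$$

because $h\le\delta^{1/J}$ and $h\beta\ge\delta^{s+1}$. Now sum the $p$-th power of (9), with $r=h$, over a cover of $B/2$. This gives $\|\nabla w\|_{L^p(B/2)}\le C\beta$, and (8) finishes the proof. ∎

## Appendix C. Stability across scales

Fix a stage, and in Stage 1 also fix $u_0$. Suppose that $\psi$ satisfies $\|\nabla\psi\|_{C^{s-1}(U_3)}\le C$. Suppose also that, for some $\beta_0\ge\delta^s$,

$$|\tau(z)-\mathsf M(F)\psi(\xi)|\le\beta_0 \tag{10}$$

along the $\sigma$-solution of every probe in this family whose active features stay in $U_3$. Define a modulus of continuity modulo the kernel:

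$$\omega(r,R)=\inf_{\psi_0}\ \sup_{\substack{\xi,\xi'\in U_R\\|\xi-\xi'|\le r}}\big|(\psi-\psi_0)(\xi)-(\psi-\psi_0)(\xi')\big|.$$

The infimum is over continuous $\psi_0\in\ker\mathcal K$ on $U_R$. Always $\omega(r,R)\le Cr$. Put $\ell_0=\delta$, so that $\ell_jh\le\ell_{j-1}$ for $j\ge1$.

**Lemma 4 (Passing to the next scale).** *Suppose the set of vectors $f_0$ is a fine enough net and $\ell_*$ is small. Then there is $C_1$, independent of $\ell_*$, such that for $2\le R\le3$ and $1\le j\le J$,*

$$\omega(\ell_j,R-C_1\ell_*)\le C\delta^{-\gamma}\big(\omega(\ell_{j-1},R)+\beta_0\big).$$

*Proof.* Write $\ell=\ell_j$, $R'=R-C_1\ell_*$ and $\beta=\omega(\ell_{j-1},R)+\beta_0$. We may assume $\beta\le\ell$, since otherwise the claim is trivial.

Consider a base point $\xi_0$ whose ball of radius $\ell$ meets $U_{R'}$. If $C_1$ is large, Lemma 2 keeps the active features of its probes in a compact subset of $U_R$. For each $Y$, select the vector $f_0$ nearest to $f_*$. This choice does not depend on $t$. Given $\kappa>0$, we can then arrange that the bounds in Lemma 2 are at most $\kappa$, and that $\ell_*\le\kappa$.

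*Step 1: residuals for all shifts.* Choose $\psi_0\in\ker\mathcal K$ so that $\psi^\flat=\psi-\psi_0$ varies by at most $\beta$ over distances $\ell h$. Constants lie in the kernel, so we may take $\psi^\flat(\xi_0)=0$. Then $|\psi^\flat|\le C\beta/h$ along these probes. Set

$$\Theta_t(x)=\mathsf M(F_t(x))\,\psi^\flat(\xi_t(x)).$$

The features are $C\ell$-Lipschitz in $(t,x)$. Hence $\Theta_t(x)$ changes by at most $C\beta$ when $t$ and $x$ change by at most $h$.

For $t$ in the design, (10) and Lemma 1(b) show that $\tau(z_t)-\Theta_t$ is a divergence-free field plus a field bounded by $\beta_0$. Lemma 3 therefore gives

$$\|\operatorname{div}\Theta_t\|_{W^{-1,p}(B/2)}\le C\beta. \tag{11}$$

Comparison with the nearest design shift extends (11) to all $t\in U_3\cap(\operatorname{ran}Y)^\perp$ in Stage 1, and to all $t\in U_3$ in Stage 2.

In Stage 1 the missing $d$ directions are supplied by moving within a solution. Write $t\in U_3$ as $t'+Yx_0$ with $t'\perp\operatorname{ran}Y$, so that $|x_0|\le1/4$. Define the fields at $(t,x)$ to be those at $(t',x+x_0)$.

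In either stage, (11) now holds on $B/4$ for every $t\in U_3$. The normalized active feature is

$$X(t,x):=\frac{\xi_t(x)-\xi_0}{\ell}=t+Yx+O(\kappa),$$

where the error is $O(\kappa)$ in both the supremum and Lipschitz norms. Also $\mathsf M(F_t(x))=\mathsf M_Y+O(\kappa)$.

*Step 2: averaging over shifts.* On $U_1$, let $\hat\psi=\psi^\flat(\xi_0+\ell\,\cdot)$ and $\psi'=T\mathcal K\hat\psi$. Fix a smooth $\chi$ of integral one, supported where $|x|<1/4$ and $|Yx|\le1$. For $\varphi\in C_c^\infty(U_1)$, test (11) with $\chi(x)\varphi(X(t,x))$ and integrate over $t$. By Lemma 1(b) and (c), we may replace $\hat\psi$ by $\psi'$. The resulting integral is

$$\mathcal I=\int_{U_3}\int\mathsf M(F_t)\psi'(X):\nabla_x\big[\chi\,\varphi(X)\big]\,dx\,dt.$$

For each $x\in\operatorname{supp}\chi$, the map $t\mapsto X(t,x)$ is bi-Lipschitz with Jacobian $1+O(\kappa)$. Its image contains $U_1$, by the contraction principle. Thus (11) and Hölder's inequality give $|\mathcal I|\le C\beta\|\nabla\varphi\|_{p'}$.

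On the other hand, change variables from $t$ to $X$ at fixed $x$. Using $\int\chi=1$, $\int\nabla\chi=0$ and Poincaré's inequality for $\varphi$, we find

$$\mathcal I=\int_{U_1}\mathsf M_Y\psi':(\nabla\varphi\,Y)+O\big(\kappa\|\psi'\|_p\|\nabla\varphi\|_{p'}\big).$$

The main term equals $-\langle\mathcal K_Y\hat\psi,\varphi\rangle$. Taking all $Y$ and applying Lemma 1(c) gives

$$\|\mathcal K\hat\psi\|_{W^{-1,p}(U_1)}\le C\beta+C\kappa\|\mathcal K\hat\psi\|_{W^{-1,p}(U_1)}.$$

The norm is finite because $\mathcal K\hat\psi$ is bounded. We fix $\kappa$ small enough to absorb the last term.

*Step 3: gluing.* After rescaling, Step 2 says that $\mathcal K\psi=\operatorname{div}G_{\xi_0}$ on $B(\xi_0,\ell)$, with $\|G_{\xi_0}\|_p\le C\beta\ell^{E/p}$. Take a partition of unity subordinate to these balls, with bounded overlap and gradients $O(1/\ell)$. It gives

$$\mathcal K\psi=\operatorname{div}G_1+G_0\quad\text{on }U_{R'},\qquad\|G_1\|_p\le C\beta,\quad\|G_0\|_p\le C\beta/\ell.$$

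Modulo a continuous element of the kernel, $\psi$ equals $T\mathcal K\psi=T\operatorname{div}G_1+TG_0$.

By Morrey's inequality, $TG_0$ varies by at most $C\beta\ell^{-E/p}$ over distances $\ell$. The other term has $L^p$ norm at most $C\beta$. Its $W^{1,p}$ norm is at most $C$, since it equals $T\mathcal K\psi-TG_0$ and $\beta\le\ell$. The Gagliardo–Nirenberg inequality bounds its supremum by $C\beta^{1-E/p}$. Since $\ell\ge\delta$ and $\beta\ge\delta^s$, both contributions are at most $C\delta^{-\gamma}\beta$. ∎

**Lemma 5.** *If $\ell_*$ is small, there is a continuous $\psi_0\in\ker\mathcal K$ on $U_2$ with*

$$\sup_{U_2}|\psi-\psi_0|\le C\delta^{-(J+3s)\gamma}\beta_0.$$

*Proof.* Let $r=\delta^{1-3\gamma}$. For small $\delta$ we have $r\le\ell_1$. Take a mollifier $\phi_r$ supported in $U_r$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. On $U_{R-r}$,

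$$|\mathcal K\psi-\phi_r*\mathcal K\psi|\le Cr^{s-1},\qquad|\phi_r*\mathcal K\psi|\le C\omega(r,R)/r.$$

For the second bound, subtract a kernel element and move the derivative onto $\phi_r$. Applying $T$ and Morrey's inequality gives

$$\omega(\delta,R-r)\le C\delta^{1-\gamma}r^{-1}\big(\omega(r,R)+r^s\big)=C\delta^{2\gamma}\big(\omega(r,R)+r^s\big).$$

Now use $\omega(r,\cdot)\le\omega(\ell_1,\cdot)$ and Lemma 4 with $j=1$:

$$\omega\big(\delta,R-(C_1+1)\ell_*\big)\le C\delta^\gamma\,\omega(\delta,R)+C\delta^{-3s\gamma}\beta_0.$$

Starting from $R=3$, apply this $\lceil s/\gamma\rceil$ times to obtain $\omega(\delta,\cdot)\le C\delta^{-3s\gamma}\beta_0$. Then apply Lemma 4 for $j=1,\dots,J$.

The number of steps does not depend on $\ell_*$ or $\delta$. We may therefore choose $\ell_*$ so that the radius stays above $2$. Since $\ell_J=\ell_*$, we reach

$$\omega(\ell_*,2)\le C\delta^{-(J+3s)\gamma}\beta_0.$$

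Chaining across $U_2$ and subtracting a constant proves the lemma. ∎

**Proof of Theorem 1.** In Stage 1 we have $|u-u_0|\le C\rho=C\delta^s$. So (10) holds with $\psi=\tau(u_0,\cdot)$ and $\beta_0=C\delta^s$. For gradient laws, Lemmas 5 and 1(b) already prove the theorem.

For state-dependent laws, let $\Pi$ be the $L^2(U_2)$ projection onto the Stage 1 kernel. This kernel is finite-dimensional, so $\Pi$ is bounded in the supremum norm. Write $\Pi\tau(u,\cdot)=\mathsf N(\cdot)\mathsf c(u)$. Then $\|\nabla\mathsf c\|_{C^{s-1}}\le C$, and Lemma 5 gives

$$|\tau(u,F,\mu)-\mathsf N(F)\mathsf c(u)|\le C\delta^{s-(J+3s)\gamma}\qquad\text{for }|(F,\mu)|<2, \tag{12}$$

at every grid value $u=u_0$. The difference in (12) is $C^s$ in $u$. Local tensor-product Lagrange interpolation, whose error is $O(\delta^s)$, extends (12) to all $|u|\le3$.

This is hypothesis (10) for Stage 2, with $\psi=\mathsf c$. Lemma 5 supplies a continuous closed $\mathsf c_0$ within $C\delta^{s-2(J+3s)\gamma}$ of $\mathsf c$ on $\{|u|<2\}$. By Lemma 1(b), $\mathsf N(F)\mathsf c_0(u)$ is a null flux. It lies within $C\delta^{s-\theta}$ of $\tau$ on $\Xi$. ∎

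## Appendix D. Proof of Theorem 2

**Upper bound.** The risk is bounded, so we may assume that $\theta$ and $\delta_*$ are small. Put

$$\vartheta=\frac{\theta}{s+1},\qquad J=\lceil1/\vartheta\rceil,\qquad\delta=\delta_*^{1-\vartheta}.$$

Apply Theorem 1 with $\vartheta$ in place of $\theta$, and call its constant $C_2$. Choose

$$h=\min\big\{\delta^{1/J},\ (k\delta^D/C_2)^{1/d}\big\}.$$

The design then has at most $k$ problems. The requirement $h\ge\delta$ amounts to $k\ge C_2\delta^{-(D-d)}$. This follows from (5) if $D>d$, and from $k\ge C_\theta$ if $D=d$.

The number of measurements in §4.4 is at most

$$C\delta^{-D}+C\eta^2\delta^{-2s-D}\big(\delta^{-2/J}+k^{-2/d}\delta^{-2D/d}\big)\log(1/\delta).$$

By the last three entries of (5), and because $D\ge2$ and $2s+D>4$, this is at most $Cn\delta_*^{2\vartheta}\log(1/\delta_*)\le n$. Now (4) bounds the risk by $C\delta^{s-\vartheta}\le C\delta_*^{s-\theta}$.

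**A family of laws.** For small $\delta$, choose $M\asymp\delta^{-D}$ points $z_\nu=(u_\nu,F_\nu,\mu_\nu)$ that are $5\delta$-separated and satisfy $|z_\nu|\le1/4$. Let $\chi$ be smooth, equal to one on the unit ball, and supported in the ball of radius two. For $a\in[-1,1]^M$, define

$$\sigma_a(z)=2F+c_0\delta^{s-1}\sum_\nu a_\nu\,\chi\Big(\frac{z-z_\nu}{\delta}\Big)(F-F_\nu).$$

For a small fixed $c_0$, all these laws belong to $\Sigma$.

Consider the test problem on the ball of radius $r=\delta/4$ with $\mu=\mu_\nu$, $g=u_\nu+F_\nu x$ and $f=d\,e_1$. Its solution is

$$u_\nu+F_\nu x+\frac{r^2-|x|^2}{2(2+c_0\delta^{s-1}a_\nu)}\,e_1,$$

since the features of this function stay within $\delta$ of $z_\nu$. They also lie in $\Xi$. Hence every predictor satisfies

$$\operatorname{Err}_{\sigma_a}+\operatorname{Err}_{\sigma_{a'}}\ge c\,\delta^s\|a-a'\|_\infty. \tag{13}$$

For a regular training problem, put $w_a(x)=\rho^{-1}(u_{\sigma_a}-u_{\sigma_0})(\rho x)$. Then $-2\Delta w_a$ is the divergence of a field bounded by $C\delta^s$. The $L^p$ estimate for the Dirichlet Laplacian gives, after extension by zero,

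$$\|w_a\|_{W_0^{1,2d}(B)}\le C\delta^s. \tag{14}$$

In each argument below, $\delta$ is a sufficiently small constant times the relevant entry of (5).

**First entry.** By Schauder estimates, the features of a regular problem under $\sigma_0$ are uniformly Lipschitz in the rescaled variable. They therefore meet at most $C\delta^{-d}$ of the bump supports.

Our choice of $\delta$ gives $Ck\delta^{-d}\le M/2$. So there is an index $\nu$ such that, under $\sigma_0$ and with probability at least $1/2$, no training solution meets the $\nu$-th support. Let $a$ be the $\nu$-th coordinate vector, and use the same noise and random choices under $\sigma_0$ and $\sigma_a$. On that event, uniqueness shows inductively that both laws produce the same problems and the same complete solutions. The predictor is then the same, and (13) gives risk at least $c\delta^s$.

**Second entry, for a fixed design.** The noiseless data define a map from $\partial[-1,1]^M$ to $\mathbb R^{mn}$. Monotonicity makes $a\mapsto w_a$ continuous in $H^1$, and (14) upgrades this to the uniform norm. Thus the data map is continuous.

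Since $M>mn$, the Borsuk–Ulam theorem gives $a$ with $\|a\|_\infty=1$ such that $\sigma_a$ and $\sigma_{-a}$ have the same noiseless data. Their noisy data have the same distribution, and (13) applies.

**Remaining bounds.** Assume $\eta>0$. Let $a$ be uniform on $\{\pm1\}^M$, and let $I$ be its mutual information with the measurements of a possibly adaptive design. We condition on any internal randomness. By (13) and Fano's inequality, the risk is at least $c\delta^s$ if $M\ge10$ and $I\le M/10$.

Subtract the known $\sigma_0$-solution from each measurement. By (14), what remains is a signal bounded by $C\delta^s$ plus Gaussian noise. The chain rule and the Gaussian channel bound give

$$I\le Cn\log\big(1+C\delta^{2s}/\eta^2\big)\le C\min\big\{n\delta^{2s}/\eta^2,\ n\log(2/\eta)\big\}.$$

This proves the bound for the third entry and for the adaptive version of the second.

For the fourth entry we use the following theorem of [23]. For every $r>0$, the unit ball of $W_0^{1,2d}(B)$ has an $r$-cover in the uniform norm of cardinality at most $\exp(Cr^{-d})$. By (14), there is thus a single set $\mathcal W$ with $\log|\mathcal W|\le Cr^{-d}$ that approximates every $w_a$, for every regular problem, to within $Cr\delta^s$.

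Let $P_a$ be the distribution of the measurements under $\sigma_a$. Let $Q$ be their distribution when each new problem is instead assigned an independent uniform response from $\mathcal W$. Bound the mixture density of $Q$ from below by the single term in which each problem receives the element nearest to its true response $w_a$. That element is determined before the problem is measured, so the terms linear in the noise have mean zero. Hence

$$I\le\max_a\operatorname{KL}(P_a\|Q)\le Ckr^{-d}+Cn\,r^2\delta^{2s}/\eta^2.$$

Optimizing over $r$ gives

$$I\le Ck^{2/(d+2)}\big(n\delta^{2s}/\eta^2\big)^{d/(d+2)}.$$

This is at most $M/10$ when $\delta^{2s+D+2D/d}\le c\,\eta^2/(nk^{2/d})$, which proves the bound for the fourth entry. ∎
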